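# Exact approximation thresholds for scenario-based cuts in two-stage stochastic integer programs with network recourse or totally unimodular conic recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bansal and Zhang showed that scenario-based conic mixed integer rounding (CMIR) cuts convexify integer recourse problems that minimize a sum of $l_1$-norms over certain totally unimodular (TU) systems. For $p\ge2$ their cuts give an approximation with no stated guarantee. We determine the best guarantee possible when costs are nonnegative. Our main result covers recourse with difference constraints, a linear cost, and a sum of arbitrary translation-invariant cost functions. The best factor is the supremum $\rho$ of the ratio between the Lovász extension and the convex envelope of an allowed function. Scenario-based cuts attain $\rho$ for every integer first-stage decision. With general integer first-stage variables, no convex relaxation of any size does better in the worst case. Even without a first stage, no polynomial-size linear program does better, and doing better is NP-hard. Only the last statement uses the recently announced Unique Games Theorem. For sums of $l_p$-norms with $m$ rows each over TU systems, the threshold is exactly $m^{1-1/p}$, and CMIR cuts attain it. For difference constraints, star-shaped cones and fixed $1<p<\infty$, it drops to $\Theta((\log m)^{1-1/p})$.

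**Keywords** Two-stage stochastic integer program · Scenario-based cuts · Conic mixed integer rounding · Lovász extension · Hardness of approximation · Extended formulation

## 1 Introduction

We consider the two-stage integer program

$$\min\Big\{c^\top x+\sup_{P\in\mathfrak P}\mathbb E_P[Q_\omega(x)]:\ x\in X\Big\},\tag{1}$$

where $X\subseteq\mathbb Z^{n_1}$ and $\mathfrak P$ is a set of distributions on a finite set of scenarios $\omega$. The program is stochastic if $|\mathfrak P|=1$ and distributionally robust otherwise. All second-stage data may depend on $\omega$, which we usually omit. Bansal and Zhang [4] studied the $p$-order conic recourse function

$$Q(x)=\min\Big\{g^\top y+\sum_{j\in J}\hat g_j\|E^jy+F^jx-h^j\|_p:\ Wy\ge r-Tx,\ y\in\mathbb Z^{n_2}\Big\},\tag{2}$$

where each $E^j$ has $m$ rows. Throughout, we assume the following.

- (A1) $r$, $T$ and the matrices $F^j$ are integral.
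- (A2) Costs are nonnegative: $\hat g\ge0$, and for $x\in X$ we have $c^\top x\ge 0$ and $g^\top y\ge0$ whenever $Wy\ge r-Tx$.
- (A3) The polyhedron $\{y:Wy\ge r-Tx\}$ is nonempty and bounded for each $x\in X$.

A scenario-based cut is a valid inequality in $x$ and the variables of one scenario. Its purpose is to let us drop the integrality of $y$. For several TU structures, [4] proves that CMIR cuts achieve this exactly when $p=1$. For $p\ge2$ it leaves open how much is lost, and whether other cuts would lose less. We answer both questions in the following sense.

For a problem without first stage, let $\mathcal K$ be the set of pairs $(y,d)$ in which $y$ is feasible and $d_j$ is at least the $j$th nonlinear term. Call an objective $g^\top y+\hat g^\top d$ *admissible* if it satisfies (A2).

**Definition 1** A class of recourse problems has *threshold* $\rho\in[1,\infty]$ if (U) holds and (L1)–(L3) hold for every $1\le\rho'<\rho$.

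- (U) If $\rho<\infty$, scenario-based cuts give each problem a convex relaxation whose value $Q^{\rm rel}$ satisfies $Q^{\rm rel}\le Q\le\rho\,Q^{\rm rel}$ on $X$.
- (L1) For some problem with general integer first stage, no convex function $Q'$ satisfies $Q'\le Q\le\rho'Q'$ on $X$.
- (L2) There are sets $\mathcal K_n$ in the class, with $O(n^2)$ variables and constraints, that have the following property. If a polyhedron contains $\mathcal K_n$ and approximates its minimum within $\rho'$ for every admissible objective, then every linear extended formulation of that polyhedron has $n^{\omega(1)}$ inequalities.
- (L3) It is NP-hard to approximate problems without first stage within $\rho'$.

Any convex relaxation in $(x,y)$ and auxiliary continuous variables has a convex value function. So (L1) limits all possible cuts, whatever their number or form. Our proofs of (L3) use the Unique Games Theorem, announced in the preprint [26]. Without that theorem, they establish (L3) under Khot's conjecture [18]. Statements (U), (L1) and (L2) do not depend on it.

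### 1.1 Network recourse with arbitrary costs

Call $W$ a *network matrix* if each row has at most one $+1$, at most one $-1$, and zeros elsewhere. Its constraints are bounds and difference constraints. Let $\mathcal F$ be any family of functions $f:\mathbb Z^k\to\mathbb R_+$, possibly of different arities $k$, that are *translation invariant*: $f(z+\mathbf 1)=f(z)$. We study

$$Q(x)=\min\Big\{g^\top y+\sum_{j\in J}\hat g_jf_j(y_{S_j}+F^jx):\ Wy\ge r-Tx,\ y\in\mathbb Z^{n_2}\Big\},\tag{3}$$

where $W$ is a network matrix, $f_j\in\mathcal F$, and $y_{S_j}$ is a tuple of variables. Every function of differences of variables is translation invariant. We do not assume convexity.

Our main result is that this class has threshold

$$\rho(\mathcal F)=\inf\{\rho\ge1:\ f^L\le\rho f^-\text{ on }\mathbb R^k\text{ for all }f\in\mathcal F\},\tag{4}$$

where $f^L$ is the Lovász extension of $f$ and $f^-$ is its convex envelope (Theorems 1–3). We write $\rho(f)$ for $\rho(\{f\})$. The threshold is thus read off from a single cost term. It equals one exactly when all allowed functions are L-convex.

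### 1.2 Conic recourse with totally unimodular matrices

Suppose that the matrix obtained by stacking $W$ and all $E^j$ is TU. Then (2) has threshold $m^{1-1/p}$, and the cuts of [4] attain it (Theorem 4). That theorem also gives the threshold for every other norm. Weighted $l_1$-norms are the only norms with threshold one.

The shape of the cones matters. For network recourse with $h^j=0$, Theorem 5 gives the threshold of each norm and each incidence matrix $E$. For Euclidean cones with 100 rows it is 10 if the rows are disjoint arcs, and about 2 if they form a star. Theorem 6 gives the threshold over TU systems for all cost functions of two rows.

### 1.3 Organization of this paper

Section 2 reviews earlier work. Section 3 introduces the extensions $f^L$ and $f^-$ and the deterministic set behind our lower bounds. Section 4 proves (U) and (L1), and Sect. 5 proves (L2) and (L3). Section 6 applies these results to conic and TU recourse, and Sect. 7 concludes.

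## 2 Literature review

### 2.1 Tight second-stage formulations

Separable convex functions can be minimized in polynomial time over the integer points of a TU system [14], in particular over difference constraints [1]. Miller and Wolsey [24] gave tight formulations for such problems, and Bansal, Huang and Mehrotra [3] carried them over to recourse problems. Bansal and Zhang [4] did the same for the CMIR cuts of Atamtürk and Narayanan [2]. Recent work treats periodic convexity of separable value functions [21], convex hulls of other mixed-integer conic sets [11], and integrality gaps of convex integer programs [19].

The Lovász extension [22] and L-convex functions [25] describe a large class of nonseparable costs that can be minimized exactly. Rounding all variables with one random threshold is classical [6]. Our upper bound uses this rounding, and the main point of the paper is that nothing improves on it.

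### 2.2 Approximation thresholds

Under the Unique Games Conjecture, Raghavendra [27] showed that a semidefinite relaxation is optimal for constraint satisfaction on finite domains. The closest results to ours are those of Manokaran et al. [23] and Ene, Vondrák and Wu [12]. They show that a basic linear relaxation is optimal for finite-domain minimization problems that can penalize disagreement. Dalmau, Krokhin and Manokaran [10] describe its gap through fractional polymorphisms.

These theorems identify the threshold with a supremum over all instances, which must still be evaluated for each problem. Bengali and Veldt [5] did so for cardinality-based hypergraph cuts. Jegelka and Bilmes [16] gave bounds for cuts with submodular edge costs. Formula (4) evaluates the threshold for all translation-invariant costs at once. To our knowledge, neither it nor the conic thresholds were known.

Our reduction follows the pattern of [12, 23], with the influence penalty of Chawla et al. [9]. Transferring such reductions to linear programs follows [7]. The new ingredients are the dial of Lemma 2 and the balancing argument of Lemma 3.

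## 3 Deterministic network sets and extensions of cost functions

For $f:\mathbb Z^k\to\mathbb R_+$ and $a\in\mathbb R^k$, define

$$f^-(a)=\inf\{\mathbb Ef(Z):\ Z\in\mathbb Z^k\text{ finitely supported},\ \mathbb EZ=a\},\qquad f^L(a)=\int_0^1f(\lfloor a+\theta\mathbf 1\rfloor)\,d\theta .$$

The function $f^-$ is finite and convex. It is therefore continuous, and it is the supremum of the affine functions that lie below $f$ on $\mathbb Z^k$. The function $f^L$ is continuous and equals $f$ on $\mathbb Z^k$. Since $\int_0^1\lfloor a+\theta\mathbf 1\rfloor\,d\theta=a$, we have $f^-\le f^L$.

If $f$ is translation invariant, the integrand defining $f^L$ has period one in $\theta$. Hence

$$f^L(a+t\mathbf 1)=f^L(a)\qquad\text{for all real }t.\tag{5}$$

In the rest of this section, fix a translation-invariant $f$ and a number $1\le\rho'<\rho(f)$.

**Lemma 1** *There are a power of two $q\ge2$ and points $z^1,\dots,z^q\in\mathbb Z^k$, with average $a$, such that*

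$$A:=f^L(a)>\rho'B,\qquad\text{where }B:=\frac1q\sum_{s=1}^qf(z^s).$$

*Proof* By (4), some finitely supported $Z$ satisfies $f^L(\mathbb EZ)>\rho'\,\mathbb Ef(Z)$. Both sides are continuous in the probabilities of $Z$, so these may be taken dyadic. List the support with the corresponding multiplicities. □

Note that $qa$ is integral. A *dial* is a block of integer variables $y_t$, indexed by the integers $|t|\le q+q\|a\|_\infty$, subject to the difference constraints

$$y_t\le y_{t+1},\qquad y_{t+q}=y_t+1$$

whenever both indices are in range. Its *position* is $\Theta=y_0+\dots+y_{q-1}$. For $\Theta\in\mathbb Z^k$, put

$$G(\Theta)=f^L(a+\Theta/q),\qquad u^s=q(z^s-a)\in\mathbb Z^k .$$

By (5) and the definitions,

$$G(\Theta+\mathbf 1)=G(\Theta),\qquad G(0)=A,\qquad G(u^s)=f(z^s),\qquad\sum_su^s=0.\tag{6}$$

**Lemma 2**

(a) *The feasible settings of a dial are exactly $y_t=\lfloor(t+\Theta)/q\rfloor$ with $\Theta\in\mathbb Z$.*

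(b) *Two dials $y,y'$ with positions $\Theta,\Theta'$ satisfy $\sum_{t=0}^{q-1}|y_t-y'_t|=|\Theta-\Theta'|$.*

(c) *Dials $y^1,\dots,y^k$, not necessarily distinct, with positions $\Theta_1,\dots,\Theta_k$ satisfy*

$$\frac1q\sum_{t=0}^{q-1}f\big(y^1_{t+qa_1},\dots,y^k_{t+qa_k}\big)=G(\Theta_1,\dots,\Theta_k).$$

*Proof* (a) The sequence $y_0\le\dots\le y_q=y_0+1$ has a single jump, at some index $t^*\in\{1,\dots,q\}$. Then $\Theta=qy_0+q-t^*$, which gives the formula for $0\le t<q$. Periodicity gives it for all other $t$. The converse is immediate.

(b) By (a), all differences $y_t-y_t'$ have the same sign.

(c) The vector $a+\Theta/q$ lies in $\frac1q\mathbb Z^k$. So $\lfloor a+\Theta/q+\theta\mathbf 1\rfloor$ is constant for $\theta\in[t/q,(t+1)/q)$. By (a), its $i$th entry there is $y^i_{t+qa_i}$. □

Thus an instance of (3) can charge $G$ to any $k$ dials. It can also charge $|\Theta-\Theta'|$ to any two dials through its linear term. To charge $|y_t-y'_t|$, add a variable $w$ with $w\ge y_t$ and $w\ge y_t'$, and the nonnegative cost $2w-y_t-y'_t$. Repeated variables in a tuple can be replaced by copies tied by equations.

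Dials in a common position cost $A$, whatever that position is. The next lemma shows that $k$ random positions with identical distributions can cost almost as little as $B$. For a power of two $M$, let

$$H=\{1,\dots,q\}\times\{0,\dots,M-1\},\qquad\operatorname{lev}(s,\ell)=\ell .$$

**Lemma 3** *For each $\varepsilon>0$ there are a power of two $M\ge 2$ and permutations $\sigma_1,\dots,\sigma_k$ of $H$ such that, for uniform $\xi\in H$,*

$$\mathbb E\,G\big(\operatorname{lev}(\sigma_1\xi),\dots,\operatorname{lev}(\sigma_k\xi)\big)\le B+\varepsilon .$$

*Proof* Let $D=\max_{i,s}|u_i^s|$, take $M>2D+2$, and put $\operatorname{lev}_i(s,\ell)=\ell+u^s_i$. For each integer $L$ with $D\le L\le M-1-D$, (6) gives

$$|\{\operatorname{lev}_i\le L\}|=\sum_{s=1}^q(L+1-u_i^s)=q(L+1)=|\{\operatorname{lev}\le L\}| .$$

Partition $H$ into the set $\{\operatorname{lev}_i\le D\}$, the sets $\{\operatorname{lev}_i=L\}$ for $D<L\le M-1-D$, and the set $\{\operatorname{lev}_i\ge M-D\}$. Each part has the same size as the corresponding part for $\operatorname{lev}$. Let $\sigma_i$ map each part onto its counterpart.

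Then $\operatorname{lev}(\sigma_i\xi)=\operatorname{lev}_i(\xi)$ outside the first and last parts. These two parts have $q(2D+1)$ elements in total, and on them the two values differ by at most $2D$.

If $\xi=(s,\ell)$ avoids these parts for every $i$, its cost is $G(u^s+\ell\mathbf 1)=f(z^s)$. Otherwise, by (6), its cost is at most $C=\max\{G(\Theta):\|\Theta\|_\infty\le3D\}$. The expectation is therefore at most $B+k(2D+1)C/M$. Since $C$ and $D$ do not depend on $M$, a large $M$ suffices. □

## 4 Scenario-based cuts for network recourse

For each $j\in J$ and each affine function $\alpha^\top z+\alpha_0$ lying below $f_j$ on the integer lattice, consider the scenario-based cut

$$d_j\ge\alpha^\top(y_{S_j}+F^jx)+\alpha_0 .\tag{7}$$

Let $Q^{\rm rel}(x)$ be the minimum of $g^\top y+\hat g^\top d$ over real $(y,d)$ satisfying $Wy\ge r-Tx$ and all cuts (7).

**Theorem 1** *Let $\rho=\rho(\mathcal F)<\infty$. Every problem (3) satisfies $Q^{\rm rel}(x)\le Q(x)\le\rho\,Q^{\rm rel}(x)$ for all $x\in X$. Consequently, for every $\mathfrak P$, an optimal first-stage decision of (1) with $Q_\omega$ replaced by $Q^{\rm rel}_\omega$ is within a factor $\rho$ of optimal for (1).*

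*Proof* The cuts are valid because $y_{S_j}+F^jx$ is integral at feasible points. Together they state that $d_j\ge f_j^-(y_{S_j}+F^jx)$.

Let $(y,d)$ be optimal for the relaxation. Put $Y=\lfloor y+\theta\mathbf 1\rfloor$ with $\theta$ uniform in $[0,1)$. This rounding preserves bounds and difference constraints with integral right-hand sides, so $Y$ is feasible. Moreover, $\mathbb EY=y$ and

$$\mathbb Ef_j(Y_{S_j}+F^jx)=f_j^L(y_{S_j}+F^jx)\le\rho\,d_j .$$

By (A2), the expected cost of $Y$ is at most $\rho\,Q^{\rm rel}(x)$. The last claim follows by taking expectations and the supremum over $\mathfrak P$, and using $c^\top x\ge0$. □

**Remark 1** Suppose that arities are bounded and that each vector $y_{S_j}+F^jx$ ranges over a box with polynomially many integer points. Require this vector to be a convex combination of those points, and $d_j$ to be at least the same combination of their costs. This valid linear formulation has polynomial size and implies (7). The rounding has at most $n_2+1$ outcomes. So for given $x$, a $\rho$-approximate recourse decision can be found in polynomial time if the costs are rational and computable in polynomial time. If they can only be computed to any given relative accuracy, the factor is $(1+\varepsilon)\rho$.

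**Theorem 2** *For every $1\le\rho'<\rho(\mathcal F)$, the class (3) satisfies* (L1).

*Proof* Choose $f\in\mathcal F$ with $\rho(f)>\rho'$ and use the notation of Sect. 3. Take one dial with $y_0=0$, so that its position ranges over $\{0,\dots,q-1\}$. Take first-stage variables $x_{t,i}$ for $0\le t<q$ and $1\le i\le k$, and let

$$Q(x)=\min_y\ \frac1q\sum_{t=0}^{q-1}f\big((y_{t+qa_i}+x_{t,i})_{i=1}^k\big).$$

Lemma 2(c) and (6) give $Q(0)=A$.

For each $s$ and each position $\Theta$, with dial setting $y(\Theta)$, define

$$x^{s,\Theta}_{t,i}=z^s_i+y_t(\Theta)-y_{t+qa_i}(\Theta).$$

At $x^{s,\Theta}$, the setting $y(\Theta)$ makes term $t$ equal to $f(z^s+y_t(\Theta)\mathbf 1)=f(z^s)$. Hence $Q(x^{s,\Theta})\le f(z^s)$.

The average of $y_t(\Theta)$ over the $q$ positions is $t/q$. So the average of $x^{s,\Theta}_{t,i}$ over $s$ and $\Theta$ is $a_i+t/q-(t+qa_i)/q=0$. Let $X$ consist of the integer points of a box containing all $x^{s,\Theta}$. Every convex $Q'$ with $Q'\le Q$ on $X$ then satisfies $\rho'Q'(0)\le\rho'B<A=Q(0)$. □

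## 5 Lower bounds for problems without a first stage

A *unique game* consists of a loopless multigraph on $n$ vertices, a label set $\{1,\dots,R\}$, and a permutation $\pi$ of the labels on each oriented edge $(v,v')$. A labeling $\chi$ satisfies the edge if $\chi(v')=\pi(\chi(v))$. Write $\operatorname{val}(\chi)$ for the fraction of satisfied edges and $\operatorname{opt}$ for its maximum.

For a function $\Theta$ on a Boolean cube, the *influence* of a bit is the probability that flipping this bit at a uniform point changes $\Theta$. The *total influence* is the sum over all bits. We use three known results.

**Proposition 1** ([26]) *For all $\eta,\delta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish $\operatorname{opt}\ge1-\eta$ from $\operatorname{opt}\le\delta$.*

**Proposition 2** ([20, Sect. 7], building on [8]) *Fix $R\ge2$ and $\eta>0$ with $1/R+2\eta<1$. Form the matrix whose rows are the games on $n$ vertices with $\operatorname{opt}\le1/R+\eta$, whose columns are the labelings $\chi$, and whose entries are $1-\eta-\operatorname{val}(\chi)$. Its nonnegative rank is $n^{\omega(1)}$.*

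**Proposition 3** ([17], see also [13]) *For all $K,\gamma>0$ there is a $\tau>0$ with the following property, in every dimension. A $\{0,1\}$-valued function on the Boolean cube with mean in $[\gamma/2,1-\gamma/2]$ and total influence at most $K$ has a bit of influence at least $\tau$.*

**Theorem 3** *For every $1\le\rho'<\rho(\mathcal F)$, the class (3) satisfies* (L2) *and, by Proposition 1,* (L3). *Both hold with a single function $f\in\mathcal F$ and with all integer variables bounded by a constant depending only on $f$ and $\rho'$.*

*Proof* Choose $f\in\mathcal F$ with $\rho(f)>\rho'$ and use the notation of Sect. 3.

**Constants.** Fix $\varepsilon\in(0,A)$ with

$$A-\varepsilon>\rho'(B+3\varepsilon).\tag{8}$$

Take $M$ and $\sigma_1,\dots,\sigma_k$ from Lemma 3. Identify $H$ with $\{0,1\}^b$, where $2^b=qM$. Then choose, in this order:

- $\gamma=\varepsilon/((k+1)A)$, a positive rational $\lambda_1\le\varepsilon/(bM)$, and $K=4A/(\gamma\lambda_1)$;
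- $\tau$ from Proposition 3, and a rational $\lambda_2\ge16A/(\gamma\tau)$;
- $\delta\in(0,1/2)$ with $\delta<\frac\gamma4\big(\frac{\tau}{2K}\big)^2$, and $\eta=\min\{\delta/2,\ \varepsilon/(\lambda_2M)\}$.

None of these constants depends on $R$.

**Construction.** Given a game, create a dial for each vertex $v$ and each $\xi\in H^R$, and call its position $\Theta_v(\xi)$. Bound all variables by a constant large enough to allow the positions $0,\dots,M-1$.

We view $\xi$ as $R$ blocks of $b$ bits. Let $\sigma_i\xi$ be obtained by applying $\sigma_i$ to every block. Let $\xi\oplus\beta$ be obtained by flipping bit $\beta$. Let $\xi^\pi$ be obtained by moving each block $\ell$ to place $\pi(\ell)$. The objective is

$$\begin{aligned}\Phi={}&\mathbb E_{v,\xi}\,G\big(\Theta_v(\sigma_1\xi),\dots,\Theta_v(\sigma_k\xi)\big)\\&+\lambda_1\,\mathbb E_{v,\xi}\sum_{\beta=1}^{bR}\big|\Theta_v(\xi)-\Theta_v(\xi\oplus\beta)\big|\\&+\lambda_2\,\mathbb E_{(v,v',\pi),\xi}\big|\Theta_v(\xi)-\Theta_{v'}(\xi^\pi)\big| .\end{aligned}$$

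Here $\xi$ and the edge $(v,v',\pi)$ are uniform. In the first two terms, $v$ is a random endpoint of a random edge. By Lemma 2, minimizing $\Phi$ is an instance of (3) without first stage. For fixed $R$ it has polynomial size.

**Solutions from labelings.** Given a labeling $\chi$, set $\Theta_v(\xi)=\operatorname{lev}(\xi_{\chi(v)})$. The first term of $\Phi$ is at most $B+\varepsilon$ by Lemma 3. The second is at most $\lambda_1bM\le\varepsilon$, because only the bits of block $\chi(v)$ matter. The sum $c_0$ of these two terms does not depend on the game or on $\chi$.

In the third term, a satisfied edge contributes zero. An unsatisfied edge contributes $\Delta\in(0,M)$, the mean distance between two independent uniform levels. Thus

$$\Phi=c_0+\lambda_2\Delta\,(1-\operatorname{val}(\chi)),\qquad c_0+\lambda_2\Delta\eta\le B+3\varepsilon .\tag{9}$$

**Labelings from solutions.** We claim that

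$$\operatorname{opt}\le\delta\quad\Longrightarrow\quad\min\Phi\ge A-\varepsilon .\tag{10}$$

Suppose that some feasible solution has $\Phi<A-\varepsilon$. Call $v$ *flat* if $\Theta_v$ takes one value on at least a fraction $1-\gamma$ of $H^R$. Each point $\sigma_i\xi$ is uniform. So for a flat $v$, all $k$ positions in the first term are equal with probability at least $1-k\gamma$, and then $G=A$. If a random $v$ were flat with probability at least $1-\gamma$, we would have

$$\Phi\ge(1-\gamma)(1-k\gamma)A\ge A-\varepsilon .$$

Hence a random $v$ is non-flat with probability greater than $\gamma$.

Call $v$ *smooth* if $\Theta_v$ has total influence at most $K$. Call an edge *close* if $\Theta_v(\xi)\ne\Theta_{v'}(\xi^\pi)$ with probability at most $\tau/4$. Positions are integers, and each term of $\Phi$ is at most $A$. By Markov's inequality, a random vertex fails to be smooth with probability at most $\gamma/4$, and a random edge fails to be close with probability at most $\gamma/4$. Therefore a fraction at least $\gamma-\gamma/2-\gamma/4=\gamma/4$ of the edges are close, have two smooth endpoints, and have a non-flat endpoint.

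Take such an edge, with non-flat endpoint $v$, and let $L$ be a median of $\Theta_v$. One of the events $\Theta_v>L$ and $\Theta_v<L$ has probability in $[\gamma/2,1/2]$. The influence of each bit on the indicator of that event is at most its influence on $\Theta_v$. By Proposition 3, some bit has influence at least $\tau$ on $\Theta_v$. Because the edge is close, the corresponding bit at the other endpoint has influence at least $\tau-2\cdot\tau/4=\tau/2$. The blocks containing these two bits are labels that satisfy the edge.

For each smooth vertex, list the blocks that contain a bit of influence at least $\tau/2$. Each list has at most $2K/\tau$ entries. Choose labels independently and uniformly from the nonempty lists, and arbitrarily elsewhere. The expected fraction of satisfied edges is at least $\frac\gamma4(\frac\tau{2K})^2>\delta$. This proves (10).

**Proof of (L3).** By (9), $\operatorname{opt}\ge1-\eta$ implies $\min\Phi\le B+3\varepsilon$. Together with (8) and (10), this shows that a $\rho'$-approximation distinguishes the two cases of Proposition 1.

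**Proof of (L2).** Fix $R\ge2/\delta$. Let $\mathcal K_n$ contain the dials and cost terms of $n$ vertices, and the auxiliary variables of every possible edge $(v,v',\pi)$. It has $O(n^2)$ variables and constraints. Each game on these vertices defines an admissible linear objective $\Phi$ on $\mathcal K_n$. Each labeling defines a point of $\mathcal K_n$ that does not depend on the game.

Let $\mathcal P\supseteq\mathcal K_n$ be a polyhedron that approximates the minimum within $\rho'$ for every admissible objective. Consider a game with $\operatorname{opt}\le1/R+\eta\le\delta$. By (8)–(10), the inequality $\Phi\ge c_0+\lambda_2\Delta\eta$ is valid for $\mathcal P$. By (9), its slack at the point of a labeling $\chi$ is

$$\lambda_2\Delta\,\big(1-\eta-\operatorname{val}(\chi)\big).$$

If $\mathcal P$ has an extended formulation with $\nu$ inequalities, Farkas' lemma shows that this matrix of slacks has nonnegative rank at most $\nu+1$, as in [28]. Proposition 2 now gives $\nu=n^{\omega(1)}$. □

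**Corollary 1** *The class (3) has threshold $\rho(\mathcal F)$. The threshold equals one if and only if every $f\in\mathcal F$ is L-convex, that is, submodular on $\mathbb Z^k$.*

*Proof* The first claim collects Theorems 1–3. We have $\rho(f)=1$ if and only if $f^L=f^-$, which holds if and only if $f^L$ is convex. For translation-invariant $f$, convexity of $f^L$ is equivalent to submodularity [25, Chap. 7]. □

Convexity of the costs does not ensure a finite threshold. For the second difference $f(z)=|z_1-2z_2+z_3|$ and $a=(0,\frac13,\frac23)$, we have $f^-(a)=0$ and $f^L(a)=\frac23$. Its threshold is therefore infinite.

## 6 Structured two-stage conic integer programs

### 6.1 Arbitrary norms over totally unimodular systems

Let $N$ be a norm on $\mathbb R^m$, let $e_1,\dots,e_m$ be the unit vectors, and put

$$\kappa(N)=\max_{\zeta\ne0}\ \frac{\sum_{i=1}^mN(e_i)|\zeta_i|}{N(\zeta)} .$$

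By Hölder's inequality, $\kappa(\|\cdot\|_p)=m^{1-1/p}$ for $1\le p\le\infty$. By the triangle inequality, $\kappa(N)=1$ if and only if $N$ is a weighted $l_1$-norm.

We call a problem *TU* if the matrix obtained by stacking $W$ and all $E^j$ is TU. The following observation replaces threshold rounding for these problems.

**Lemma 4** *In a TU problem, let $x\in X$ and let $y$ be a real vector with $Wy\ge r-Tx$. Then $y$ is the mean of a random feasible integer vector $Y$ satisfying $\lfloor E^jy\rfloor\le E^jY\le\lceil E^jy\rceil$ for all $j$.*

*Proof* These constraints and $WY\ge r-Tx$ define a polytope that contains $y$. It is integral by the Hoffman–Kruskal theorem [15]. □

Write $\zeta^j=E^jy+F^jx$ and $\mu_i^j=h_i^j-\lfloor h_i^j\rfloor$. We relax the constraint $d_j\ge N(\zeta^j-h^j)$ to

$$d^j_i\ge|\zeta_i^j-h_i^j|,\qquad d_i^j\ge(1-2\mu_i^j)(\zeta_i^j-\lfloor h_i^j\rfloor)+\mu_i^j\qquad(1\le i\le m),\tag{11}$$

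$$\kappa(N)\,d_j\ge\sum_{i=1}^mN(e_i)\,d_i^j .\tag{12}$$

The second inequality in (11) is the CMIR cut. The relaxation in [4] uses (11) together with $d_j\ge\|(d^j_1,\dots,d^j_m)\|_p$, which implies (12) for the $l_p$-norm.

**Theorem 4** *The class of TU problems (2), with $N$ in place of $\|\cdot\|_p$, has threshold $\kappa(N)$, attained by (11)–(12). For $l_p$-norms the threshold is $m^{1-1/p}$, and the relaxation of [4] attains it. The lower bounds hold even if $W$ and all $E^j$ are network matrices and all $h^j=0$.*

*Proof* At a feasible integer point, $d_i^j=|\zeta_i^j-h_i^j|$ satisfies (11)–(12), so the relaxation is valid. The inequalities (11) say that $d_i^j$ is at least the piecewise linear interpolation of $|\cdot-h_i^j|$ at the integers, evaluated at $\zeta_i^j$.

Round a point of the relaxation by Lemma 4, and put $Z^j=E^jY+F^jx$. Each $Z_i^j$ has mean $\zeta_i^j$ and takes only the neighboring integer values. Hence $\mathbb E|Z_i^j-h_i^j|\le d_i^j$, and

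$$\mathbb EN(Z^j-h^j)\le\sum_iN(e_i)\,d_i^j\le\kappa(N)\,d_j .$$

Since $\mathbb EY=y$, this proves (U).

For the lower bounds, let $f(y_1,y_1',\dots,y_m,y_m')=N(y_1-y'_1,\dots,y_m-y'_m)$. Problems (3) with this $f$ are TU problems of the stated form. By Theorems 2 and 3, it suffices to show that $\rho(f)\ge\kappa(N)$.

Let $\zeta\neq 0$ be rational with $\|\zeta\|_1<1$. Choose a rational point $a$ with $a_i-a_i'=\zeta_i$ such that the $m$ intervals between $a_i$ and $a'_i$ are disjoint subsets of $(0,1)$. Threshold rounding then separates at most one pair at a time, and it separates pair $i$ with probability $|\zeta_i|$. Thus $f^L(a)=\sum_iN(e_i)|\zeta_i|$.

If $La$ is integral for a positive integer $L$, then $a=\frac1L(La)+(1-\frac1L)0$. This shows that $f^-(a)\le N(\zeta)$. Taking the supremum over $\zeta$ gives $\rho(f)\ge\kappa(N)$. □

For rational data and given $x$, the factor $m^{1-1/p}$ is achieved in polynomial time, with no restriction on the range of $y$. Solve the linear program with constraints (11) and objective $g^\top y+\sum_j\hat g_j\sum_id_i^j$. On the polytope of Lemma 4 around its solution, the interpolated objective is affine. A vertex minimizing it there is the required integer point.

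### 6.2 Cones of a prescribed shape

Let $E\neq0$ be the arc–node incidence matrix of a digraph with $m$ arcs and $k$ nodes. Consider (3) with the costs $f_h(z)=N(Ez-h)$. If the arcs form a forest, $E$ has an integral right inverse. In that case the model covers every term $N(Ey_S+Fx-h)$ with integral $F$.

Let $\mathbf 1_{a>t}$ be the indicator vector of $\{i:a_i>t\}$, and define

$$\Lambda(a)=\int_{-\infty}^\infty N(E\mathbf 1_{a>t})\,dt,\qquad\rho_0=\sup_{Ea\ne0}\frac{\Lambda(a)}{N(Ea)} .$$

**Theorem 5**

(a) *If only $h=0$ is allowed, the threshold is $\rho_0$, and the continuous conic relaxation attains it.*

(b) *If every $h\in\mathbb R^m$ is allowed, the threshold lies between $\rho_0$ and $2\rho_0+1$.*

(c) *Let $Ez=(z_1-z_0,\dots,z_m-z_0)$ be a star, and let $N=\|\cdot\|_p$ with $1<p<\infty$. Put $p'=p/(p-1)$ and $c_i=i^{1/p}-(i-1)^{1/p}$. Then*

$$\rho_0=\Bigg(\sum_{i=1}^{\lceil m/2\rceil}c_i^{p'}+\sum_{i=1}^{\lfloor m/2\rfloor}c_i^{p'}\Bigg)^{1/p'}\sim\ \frac{(2\ln m)^{1-1/p}}{p}\qquad(m\to\infty).$$

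*Proof* See Appendix A. □

For $p=2$, sums of star terms are the isotropic total variation on a general graph. With two rows per cone, its threshold is $\sqrt2$.

### 6.3 Arbitrary functions of two rows

For $\varphi:\mathbb Z^2\to\mathbb R_+$, let $\varphi^+(\zeta)$ be the largest value of $\mathbb E\varphi(Z)$ over random $Z$ with mean $\zeta$ and $Z_i\in\{\lfloor\zeta_i\rfloor,\lceil\zeta_i\rceil\}$.

**Theorem 6** *The class of TU problems with terms $\hat g_j\varphi(E^jy+F^jx)$, where each $E^j$ has two rows, has threshold $\inf\{\rho\ge1:\varphi^+\le\rho\varphi^-\}$.*

*Proof* The cuts given by the affine minorants of $\varphi$ enforce $d_j\ge\varphi^-(\zeta^j)$. Lemma 4 rounds term $j$ at expected cost at most $\varphi^+(\zeta^j)$. This proves (U).

For the lower bounds, put $f(y_1,y_1',y_2,y_2')=\varphi(y_1-y_1',y_2-y_2')$. Fix $\zeta$, and consider points $a$ with $a_i-a'_i=\zeta_i$. Let $Z$ be an integer vector with mean $\zeta$, and let $Z'$ be an integer vector with mean $(a_1',a_2')$. Using the pairs $(Z_i'+Z_i,Z_i')$ shows that $f^-(a)\le\varphi^-(\zeta)$.

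The difference $\lfloor a_i+\theta\rfloor-\lfloor a_i'+\theta\rfloor$ equals $\lfloor\zeta_i\rfloor+1$ for $\theta$ in an arc of $\mathbb R/\mathbb Z$ of length $\zeta_i-\lfloor\zeta_i\rfloor$. It equals $\lfloor\zeta_i\rfloor$ elsewhere. The choice of $a_i'$ places this arc arbitrarily. Sliding one arc past the other produces every joint distribution with these marginals.

So some choice of $a$ gives $f^L(a)=\varphi^+(\zeta)$. Hence $\rho(f)$ is at least the claimed threshold, and Theorems 2 and 3 apply. □

## 7 Conclusion

For network recourse with nonnegative translation-invariant costs, the ratio of the Lovász extension to the convex envelope is the exact worst-case limit of three methods: scenario-based cuts, polynomial-size linear programs, and (by the Unique Games Theorem, unless P = NP) polynomial-time algorithms. For $p$-order conic recourse over TU systems, the CMIR cuts of [4] already reach the limit $m^{1-1/p}$.

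These are worst-case results with an unrestricted number of cost terms, and they do not exclude better behavior on particular instances. We have not determined the threshold over all TU systems for general functions of three or more rows. It also remains open whether (L2) extends to semidefinite formulations.

## Appendix A: Proof of Theorem 5

(a) Convexity gives $f_0^-(a)\ge N(Ea)$. The scaling argument in the proof of Theorem 4 gives equality for rational $a$, and continuity gives it for all $a$. So the cuts (7) describe the continuous conic relaxation.

Up to a multiple of $\mathbf 1$, the vector $\lfloor a+\theta\mathbf 1\rfloor$ is the sum of the nonconstant vectors $\mathbf 1_{a\ge L-\theta}$ over $L\in\mathbb Z$. Since $E\mathbf 1=0$, the triangle inequality and integration over $\theta$ give $f_0^L(a)\le\Lambda(a)$. If $\max_ia_i-\min_ia_i<1$, at most one of these vectors is nonconstant, and equality holds.

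Both $\Lambda(a)$ and $N(Ea)$ are positively homogeneous, and $\Lambda(a)=0$ when $Ea=0$. Hence $\rho(f_0)=\rho_0$, and Corollary 1 applies.

(b) The lower bound follows from (a). For the upper bound, let $z^*$ minimize $f_h$ over $\mathbb Z^k$, and put $\delta_h=f_h(z^*)$. Then $f_h^-(a)\ge\max\{\delta_h,N(Ea-h)\}$. Therefore

$$f_h^L(a)\le\delta_h+f_0^L(a-z^*)\le\delta_h+\rho_0\big(N(Ea-h)+\delta_h\big)\le(2\rho_0+1)f_h^-(a).$$

(c) Normalize $a_0=0$. Let $\alpha_1\ge\dots\ge\alpha_{m_1}$ be the positive entries of $a$, and let $\alpha'_1\ge\dots\ge\alpha'_{m_2}$ be the absolute values of its negative entries. For $t>0$, the integrand of $\Lambda$ is $|\{i:\alpha_i>t\}|^{1/p}$, and the case $t<0$ is symmetric. Hence

$$\Lambda(a)=\sum_{i=1}^{m_1}c_i\alpha_i+\sum_{i=1}^{m_2}c_i\alpha_i' .$$

By Hölder's inequality,

$$\frac{\Lambda(a)}{\|Ea\|_p}\le\Big(\sum_{i\le m_1}c_i^{p'}+\sum_{i\le m_2}c_i^{p'}\Big)^{1/p'} .$$

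Equality holds for $\alpha_i=c_i^{p'-1}$ and $\alpha'_i=c_i^{p'-1}$. These sequences are correctly ordered because $c_i$ decreases. For the same reason, the best choice with $m_1+m_2\le m$ is the balanced split of $m$. Finally, $c_i^{p'}\sim p^{-p'}/i$, which gives the asymptotic formula. □
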